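# Divergence of iterates in the accelerated cubic regularization of Newton's method

Claude

*Autonomous unpublished manuscript*

**Abstract**

In this paper we study the points generated by Nesterov's accelerated second-order method, whose function values converge as $O(\frac1{k^3})$. For the fast gradient method, the corresponding points are known to converge. We show that this is false for the second-order method. We construct a convex function with Lipschitz continuous Hessian, on a finite-dimensional space, for which the iterates are bounded and have more than one limit point. The example needs no constraints, and its residual is exactly of the order $\frac1{k^3}$. We prove also that the method lies at a threshold. If the number 3 in its averaging rule is replaced by any larger number, then the iterates converge and the rate becomes $o(\frac1{k^3})$.

**Keywords:** convex optimization, Newton's method, cubic regularization, acceleration, convergence of iterates, counterexample.

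## 1 Introduction

**Motivation.** Let $f$ be a convex function whose Hessian is Lipschitz continuous with constant $L$ on a closed convex set $Q$. Fix $x_0\in Q$ and denote

$$d(x)=\tfrac13\|x-x_0\|^3,\qquad \lambda_k=\tfrac{k(k+1)}2,\qquad S_k=\sum_{i=1}^k\lambda_i=\tfrac{k(k+1)(k+2)}6,$$

$$T_M(y)=\arg\min_{x\in Q}\Big\{\langle\nabla f(y),x-y\rangle+\tfrac12\langle\nabla^2f(y)(x-y),x-y\rangle+\tfrac M6\|x-y\|^3\Big\}.$$

Extending his unconstrained scheme [12], Nesterov [11, (4.12)] proposed the following method.

$$\boxed{\begin{array}{l}
\text{Set } v_0=x_0,\ s_0=0.\ \text{For } k\ge0 \text{ iterate:}\\[2pt]
1.\ \ y_k=\frac k{k+3}x_k+\frac3{k+3}v_k.\\[2pt]
2.\ \ x_{k+1}=T_M(y_k).\\[2pt]
3.\ \ s_{k+1}=s_k-\lambda_{k+1}\nabla f(x_{k+1}).\\[2pt]
4.\ \ v_{k+1}=\arg\max\limits_{v\in Q}\{\langle s_{k+1},v\rangle-\gamma d(v)\}.
\end{array}}\tag{1.1}$$

For $M=5L$ and $\gamma=27L$ he proved that $f(x_k)-f^*\le 9L\|x_0-x^*\|^3/S_k$. Do the points $x_k$ themselves converge? We have not found this question in the literature.

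The first-order theory suggests that they do. Chambolle and Dossal [6] proved convergence of the iterates of the fast gradient method with increased damping. Attouch and Peypouquet [3] obtained for that variant the rate $o(\frac1{k^2})$. Recently, Jang and Ryu [8] and Boţ, Fadili and Nguyen [5] proved convergence for the original coefficients. The negative results known to us concern other situations: continuous trajectories with insufficient damping [10], Bregman methods with a specially designed prox-function [4], and constrained follow-the-regularized-leader dynamics [2].

We show that for (1.1) the answer is negative, even when $Q$ is the whole space. The cause is the cubic prox-function. The argument of [5, 8] gives convergence of the component of $s_k$ parallel to the solution set. For a quadratic prox-function this is enough, since $v_k$ is affine in $s_k$. In (1.1), however,

$$v_k=x_0+s_k/\sqrt{\gamma\|s_k\|},$$

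so oscillations of $s_k$ *across* the solution set move $v_k$ *along* it. The main difficulty is to keep these oscillations alive forever, with a smooth function and in finite dimension.

We first prescribe the trajectory and then interpolate the function, as in [4, 7]. Our continuous model is the accelerated mirror flow of [9, 13]. Smoothing a maximum of affine functions by convolution is a standard tool for lower complexity bounds (see, for example, [1]).

**Contents.** In Section 2 we prove an interpolation lemma. Section 3 describes a family of oscillations with constant energy. In Section 4 we join them into one continuous trajectory, which passes its energy to slower and slower modes. In Section 5 we discretize this trajectory and obtain the counterexample (Theorem 1). In Section 6 we show that an arbitrarily small change of the coefficients restores convergence (Theorem 2). Section 7 lists the remaining questions.

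**Notation.** We work in $E=\mathbb R^n$ with the standard Euclidean norm. A dot denotes the derivative in the time $t$. The letters $c$ and $C$ denote positive constants, which may change from line to line. They, and the constants in $O(\cdot)$, never depend on time, on indices, or on the large parameters $T_0$ and $\tau$ of Section 4. All statements involving these parameters assume that they are large enough.

## 2 Smooth interpolation of affine functions

**Lemma 1** *Let $\ell_k$, $k\ge1$, be affine functions with gradients $g_k$, such that $\|g_k\|\le\Gamma$ and $\sup_k\ell_k(0)<\infty$. Assume that the points $x_k$ satisfy*

$$\ell_k(x_k)-\ell_i(x_k)\ \ge\ 12\,\|g_k-g_i\|\max\{\|g_i\|,\|g_k\|\}^{2/5}\qquad\text{for all } i,k.\tag{2.1}$$

*Then there is a convex function $f\ge\sup_k\ell_k$ such that $f(x)=\ell_k(x)$ whenever $\|x-x_k\|\le\|g_k\|^{2/5}$. Its Hessian is Lipschitz continuous with constant $C\Gamma^{1/5}$, where $C$ depends only on $n$.*

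**Proof:**
For $m\ge0$ put $R_m=2^{-m}\Gamma$. Let $\Pi_m$ be the projection onto the ball $\{\|g\|\le R_m\}$, and let $A_m=\Pi_m-\Pi_{m+1}$. The map $A_m$ is 2-Lipschitz, is bounded by $R_m$, and vanishes for $\|g\|\le R_m/2$. Moreover, $g_k=\sum_mA_m(g_k)$.

Take independent random vectors $\eta_m$ with the same smooth even density, supported in the unit ball. Define

$$f(x)=\mathbb E\,\sup_k\Big[\ell_k(0)+\sum_{m\ge0}\big\langle A_m(g_k),\,x+R_m^{2/5}\eta_m\big\rangle\Big].$$

This function is finite and convex. The $k$th bracket is $\ell_k(x)$ plus a random term with zero mean, so $f\ge\ell_k$.

Denote $\Gamma_{ik}=\max\{\|g_i\|,\|g_k\|\}$. The random terms with indices $i$ and $k$ differ by at most

$$2\|g_k-g_i\|\sum_{m:\,R_m<2\Gamma_{ik}}R_m^{2/5}\ \le\ 11\,\|g_k-g_i\|\,\Gamma_{ik}^{2/5}.$$

If $\|x-x_k\|\le\|g_k\|^{2/5}$, then by (2.1) this does not exceed $\ell_k(x)-\ell_i(x)$. Hence the supremum is always attained at $k$, and $f(x)=\ell_k(x)$.

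To estimate the smoothness, truncate the sum in $m$ and replace $x$ in the $m$th term by a separate variable $x^m$. We obtain the convolution of a function which is $R_m$-Lipschitz in $x^m$ with a product of kernels of radii $R_m^{2/5}$. Consider its third derivative in $x^{m_1},x^{m_2},x^{m_3}$, where $m_1,m_2\le m_3$. Placing the first two derivatives on the kernels, we bound it by $CR_{m_3}R_{m_1}^{-2/5}R_{m_2}^{-2/5}$. Thus the restriction to the diagonal $x^m\equiv x$ has third derivative bounded by $C\sum_mR_m^{1/5}\le C\Gamma^{1/5}$. These restrictions converge to $f$ locally uniformly, so the Hessian of $f$ has the same Lipschitz bound. □

## 3 Oscillations with constant energy

We need a closed-looking curve which returns to itself only slowly. Identify $\mathbb C^8$ with $\mathbb R^{16}$.

**Lemma 2** *There are positive numbers $\nu_0,\dots,\nu_7$ with $\sum_l\nu_l^2=8$ such that the curve $q(\theta)=8^{-1/2}(e^{\mathrm i\nu_l\theta})_{l=0}^7$ satisfies*

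$$\|q(\theta)-q(\tilde\theta)\|\ \ge\ c\min\{|\theta-\tilde\theta|,\ |\theta-\tilde\theta|^{-1/6}\}.\tag{3.1}$$

**Proof:**
The set of $a\in[1,2]^7$ with $\max_l\operatorname{dist}(ma_l,\mathbb Z)<m^{-1/6}$ has measure at most $2^7m^{-7/6}$. By the Borel–Cantelli lemma, some $a$ with irrational coordinates belongs to only finitely many of these sets. Thus $\max_l\operatorname{dist}(ma_l,\mathbb Z)\ge c|m|^{-1/6}$ for all integers $m\ne0$.

Take $\nu$ proportional to $(1,a)$, and write $\nu_0(\theta-\tilde\theta)=2\pi(m+r)$ with $m\in\mathbb Z$ and $|r|\le\frac12$. The zeroth coordinate gives $|r|\le C\|q(\theta)-q(\tilde\theta)\|$, which settles the case $m=0$. Otherwise,

$$c|m|^{-1/6}\le\max_l\operatorname{dist}((m+r)a_l,\mathbb Z)+2|r|\le C\|q(\theta)-q(\tilde\theta)\|.\qquad\square$$

Note that $q$ and its derivative $q_\theta$ are orthogonal unit vectors.

Fix a small $\delta>0$, to be specified in Lemma 5. Put

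$$u_*=(1+\delta^2)^{1/4},\qquad \rho_*=u_*^3-u_*^{-1}=\delta^2/u_*,\qquad h_*=\rho_*+\tfrac23u_*^3 .$$

For $(\rho,h)$ near $(\rho_*,h_*)$ define $u$ and $U$ by

$$\rho+\tfrac23u^3=h,\qquad U(\rho,h)=\rho^2(u^4-1).\tag{3.2}$$

Then $U_\rho=2\rho u\,(u^3-u^{-1}-\rho)$. The last factor vanishes at $(\rho_*,h_*)$ and has negative derivative in $\rho$. Hence $U(\cdot,h)$ has a nondegenerate maximum near $\rho_*$, with a value $U_0(h)>0$. By the Morse lemma, there is a smooth function $R(\zeta,h)$ near $(0,h_*)$ such that

$$R(0,h_*)=\rho_*,\qquad R_\zeta>0,\qquad U(R(\zeta,h),h)=U_0(h)-\zeta^2 .$$

A *state* consists of two phases $\chi,\theta\in\mathbb R$ and two parameters $\varepsilon\approx0$, $h\approx h_*$. For each state put

$$\rho=R(\varepsilon\cos\chi,h),\qquad J=(U_0(h)-\varepsilon^2)^{1/2},\qquad z=\rho\,q(\theta).$$

A prime on a function of the state denotes its derivative along the system

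$$\chi'=\frac1{u\rho R_\zeta},\qquad \theta'=\frac J{u\rho^2},\qquad \varepsilon'=h'=0.\tag{3.3}$$

Finally, define the force $N=-(uz')'$. For $\varepsilon=0$ the point $z$ rotates with constant speed. For $\varepsilon\ne0$ its radius and speed pulsate, while the energy $h$ stays the same.

**Lemma 3** *In every state,*

$$\|z'\|^2=u^2-u^{-2},\qquad \langle N,q(\theta)\rangle=1.\tag{3.4}$$

*Moreover, there are $\varepsilon_0,\vartheta\in(0,1)$ such that any two states with $|\varepsilon|\le\varepsilon_0$ and $|h-h_*|\le\varepsilon_0$ (the second one marked by a tilde) satisfy*

$$\|z'\|\le\delta,\qquad \tfrac1{2\delta}\le\theta'\le\tfrac2\delta,\qquad \|N\|\le16,\qquad c\le\rho,\ \chi'\le C,\tag{3.5}$$

$$1-\langle N,q(\tilde\theta)\rangle\ \ge\ c\,\|q(\theta)-q(\tilde\theta)\|^2,\tag{3.6}$$

$$\langle N',\tilde z'-\kappa\tilde z\rangle\ \ge\ c\qquad\text{if }\ |\theta-\tilde\theta|\le\vartheta,\quad 0\le\kappa\le1/\delta.\tag{3.7}$$

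**Proof:**
By (3.3), we have $u\rho\rho'=-\varepsilon\sin\chi$ and $uz'=u\rho'q+\frac J\rho q_\theta$. Therefore

$$\rho^2\|uz'\|^2=\varepsilon^2\sin^2\chi+J^2=U=\rho^2(u^4-1),$$

which is the first identity. Next, $\langle uz',z\rangle=-\varepsilon\sin\chi$. Differentiating this relation and using $U_\rho R_\zeta=-2\varepsilon\cos\chi$, we get

$$u\|z'\|^2-\rho\langle N,q\rangle=\frac{U_\rho}{2u\rho}=u^3-u^{-1}-\rho .$$

This is the second identity.

In the derivative of $uz'$ the terms with $q_\theta$ cancel, so that

$$N=-(u\rho')'q-\frac{J^2}{u\rho^3}\,q_{\theta\theta}.$$

Thus the coordinates of $N$ are $\mu_lq_l(\theta)$ with real $\mu_l$. For $\varepsilon=0$, (3.4) gives $N=-q_{\theta\theta}$, that is, $\mu_l=\nu_l^2$. Hence $\frac12\nu_l^2\le\mu_l\le2\nu_l^2$ for small $\varepsilon_0$. Now (3.6) follows from

$$1-\langle N,q(\tilde\theta)\rangle=\langle N,q(\theta)-q(\tilde\theta)\rangle=\tfrac12\sum_l\mu_l|q_l(\theta)-q_l(\tilde\theta)|^2 .$$

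For $\varepsilon=0$ and $h=h_*$ we have

$$\|z'\|=\delta/u_*,\qquad \theta'=1/\delta,\qquad \langle N',z\rangle=0,\qquad \langle N',z'\rangle=\rho_*\delta^{-2}\|q_{\theta\theta}\|^2>0.$$

The quantities in (3.5) and (3.7) are periodic in $\chi,\tilde\chi$, and depend on $\theta,\tilde\theta$ only through their difference. So both statements follow by continuity. □

## 4 Continuous trajectory

With two curves $g(t)$ and $x(t)$, where $g(\infty)=0$, we associate the affine functions

$$\ell(t,y)=-\int_t^\infty\langle\dot g(\xi),y-x(\xi)\rangle\,d\xi$$

with gradients $g(t)$, and the gaps

$$G(t,t')=\ell(t',x(t'))-\ell(t,x(t'))=\int_t^{t'}\langle\dot g(\xi),x(t')-x(\xi)\rangle\,d\xi .\tag{4.1}$$

If all gaps are nonnegative, then $g(t)$ is a subgradient of the convex function $\sup_t\ell(t,\cdot)$ at $x(t)$. We need a quantitative form of this property. Let us call a pair $t<t'$

- *near*, if $t'\le4t$ and $\langle\dot g(\xi),\xi'\dot x(\xi')\rangle\ge t^{-0.03}\|\dot g(\xi)\|$ for almost all $\xi$ and all $\xi'$ in $[t,t']$;
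- *far*, if $G(t,t')\ge t^{-1.04}$ and $G(t',t)\ge t^{-1.04}$.

By (4.1), both gaps of a near pair are nonnegative.

Let $F$ be the product of 200 copies of $\mathbb R^{16}$, called *blocks*. For a large $T_0$ put

$$T_{j+1}=T_j^{1.005},\qquad \beta_j=T_j^{-0.025},\qquad \omega_j=T_j^{-0.975},\qquad \omega_{-1}=\omega_0 .$$

Then

$$\omega_jT_j=\beta_j^{-1},\qquad \frac{\omega_j}{\omega_{j+1}}\le\frac{T_{j+1}}{T_j}=\beta_j^{-1/5},\qquad \beta_{j+200}\le\beta_j^2 .\tag{4.2}$$

Choose a number $\tau=S_{k_0}$ in the interval $[\delta/\omega_0,\,2\delta/\omega_0]$.

*Epoch* 0 is the interval $[0,T_1)$, and epoch $j\ge1$ is $[T_j,T_{j+1})$. Fix a smooth nondecreasing function $\psi$, equal to 0 on $(-\infty,1]$ and to 1 on $[2,\infty)$. In epoch 0 set $w_0=1$, and in epoch $j\ge1$ set

$$w_{j-1}(t)=\cos\big(\tfrac\pi2\psi(t/T_j)\big),\qquad w_j(t)=\sin\big(\tfrac\pi2\psi(t/T_j)\big).$$

All other weights are zero, so $\sum_iw_i^2=1$. We call mode $i$ *active* on $[T_i,2T_{i+1}]$ (on $[0,2T_1]$ if $i=0$). Further, in epoch $j\ge0$ set

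$$\varepsilon(t)=\varepsilon_0\,\psi\big(\tfrac t{T_j}-2\big)\,\psi\big(7-\tfrac t{T_j}\big),\qquad h(t)=h_*+\big[T_0+\psi\big(\tfrac t{T_0}\big)(t-T_0)\big]^{-1/80}.$$

The functions $w_i,\varepsilon,h$ are smooth and are constant on $[0,T_0]$. Their derivatives of order $m\le3$ are $O(t^{-m})$. Also, $\varepsilon=0$ whenever two modes are active.

Each mode has its own state $(\chi_i,\theta_i,\varepsilon(t),h(t))$. Its phases start from zero and satisfy $\dot\chi_i=\omega_i\chi'$ and $\dot\theta_i=\omega_i\theta'$, with the right-hand sides taken from (3.3). We place its vectors $z_i$ and $N_i$ in the block with number $i \bmod 200$. Define

$$P(t)=\sum_i\frac{w_i(t)}{\omega_i}z_i(t),\qquad \bar x=\frac Pt,\qquad \bar g=-\frac d{dt}(\bar u\dot P),$$

where $\bar u\ge1$ is given by $\bar u^2-\bar u^{-2}=\|\dot P\|^2$.

**Lemma 4** *The curves $\bar g,\bar x$ have the following properties.*

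1. *$\|\bar g\|\le Ct^{-0.97}$ and $\|\dot{\bar g}\|\le Ct^{-1.94}$. For $t\ge\tau$ we have $c\le t\,\ell(t,\bar x(t))\le C$.*
2. *Every pair $2\tau\le t<t'$ is near or far.*
3. *The function $b(t)=\frac1t\int_0^t\bar u^{-1}d\xi$ has no limit as $t\to\infty$.*

**Proof:**
*Step 1: leading terms.* We claim that in epoch $j$ the components in the block of an active mode $i$ are

$$\dot P:\ w_iz_i'+O(\beta_j),\qquad \bar g:\ \omega_i\big(w_iN_i+O(\beta_j)\big),\qquad \dot{\bar g}:\ \omega_i^2\big(w_iN_i'+O(\beta_j)\big),\tag{4.3}$$

and that $\bar u=u+O(\beta_j)$, where $u$ belongs to the state of this mode.

Indeed, for $t\ge T_0$ we have $1/t\le\omega_i\beta_j$. So a derivative which falls on $w_i$, $\varepsilon$ or $h$, instead of the phases, gains a factor $O(\beta_j)$. If only one mode is active, the claim follows from the chain rule and (3.4), since $\bar u$ is a smooth function of $\|\dot P\|^2$.

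If two modes are active, then $\varepsilon=0$. Hence $\rho$, $u$ and $\theta'$ are common to both modes and depend only on $h$. In this case

$$\|\dot P\|^2=u^2-u^{-2}+\sum_i\omega_i^{-2}\Big(\frac d{dt}(w_i\rho)\Big)^2$$

contains no phases. Therefore $\bar u=u+O(\beta_j)$, and its derivatives of order $m=1,2$ are $O(t^{-m})$. The same computation then applies in each block.

An active mode satisfies $\omega_i\le Ct^{-0.97}$. This gives the bounds on $\bar g$ and $\dot{\bar g}$.

*Step 2: constant terms of the affine functions.* Define $H=\langle\bar g,P\rangle+\frac23\bar u^3$. By (4.3), (3.4) and (3.2),

$$\langle\bar g,P\rangle=\rho+O(\beta_j),\qquad H=h+O(\beta_j)=h+O(t^{-0.024}).$$

Differentiating $\bar u^4=1+\|\bar u\dot P\|^2$, we get $\frac d{dt}\big(\frac23\bar u^3\big)=-\langle\bar g,\dot P\rangle$. Hence $\dot H=\langle\dot{\bar g},P\rangle$, and

$$\ell(t,y)=\langle\bar g(t),y\rangle-D(t),\qquad D(t)=-\int_t^\infty\frac{\dot H(\xi)}\xi\,d\xi=\int_t^\infty\frac{H(t)-H(\xi)}{\xi^2}\,d\xi .$$

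For $t\ge T_0$, the last integral with $h$ in place of $H$ is of the exact order $t^{-1.0125}$. The error of this replacement is $O(t^{-1.024})$. On $(0,T_0]$ both $H$ and $D$ are constant. Thus

$$c\le D(t)\max\{t,T_0\}^{1.0125}\le C.\tag{4.4}$$

Since $\tau$ is of the order $T_0^{0.975}$, for $t\ge\tau$ in epoch $j$ we obtain

$$2t^{-1.04}\le D(t)\le C\beta_j^{1/2}/t,\qquad \beta_j\ge t^{-0.03}.\tag{4.5}$$

In particular, $t\,\ell(t,\bar x(t))=\rho+O(\beta_j^{1/2})$. This completes Item 1.

*Step 3: near pairs.* Let $t\ge2\tau$ belong to epoch $j$, and assume that

$$t'-t\le\frac{\vartheta\delta}{2\omega_{j-1}}.\tag{4.6}$$

Then $t'\le2t$, and only the modes $j-1,j,j+1$ can be active on $[t,t']$. By (3.5), their angles $\theta_i$ change by at most $\vartheta$. The weights change by $O(\beta_j)$, so $\sum_iw_i(\xi)w_i(\xi')\ge\frac12$ for $\xi,\xi'\in[t,t']$.

Note that $t\dot{\bar x}=\dot P-P/t$. Using (4.3), and (3.7) with $\kappa=1/(\omega_i\xi')$, we get

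$$\langle\dot{\bar g}(\xi),\xi'\dot{\bar x}(\xi')\rangle\ \ge\ c\,\omega_{j+1}^2-C\beta_j\omega_{j-1}^2\ \overset{(4.2)}{\ge}\ c\,\beta_j^{4/5}\omega_{j-1}^2\ \ge\ \beta_j\|\dot{\bar g}(\xi)\| .$$

In view of (4.5), the pair is near.

*Step 4: far pairs.* Assume that (4.6) fails. For $(\xi,\xi')$ equal to $(t,t')$ or $(t',t)$, we have

$$G(\xi,\xi')=\frac\Delta{\xi'}+D(\xi)-D(\xi'),\qquad \Delta=\langle\bar g(\xi')-\bar g(\xi),P(\xi')\rangle .$$

First, let $t'$ belong to epoch $j$ or $j+1$. Then different modes involved occupy different blocks, and

$$\Delta=\rho(\xi')\Big[1-\sum_iw_i(\xi)w_i(\xi')\big\langle N_i(\xi),q(\theta_i(\xi'))\big\rangle\Big]+O(\beta_j).$$

A mode active at both moments has index $j-1$ or $j$. By (4.2) and (3.5), the change of its angle lies between $c\beta_j^{1/5}$ and $C\beta_j^{-6/5}$. By (3.1) and (3.6), its inner product above is at most $1-c\beta_j^{2/5}$. Since $\sum_iw_i(\xi)w_i(\xi')\le1$, we conclude that $\Delta\ge c\beta_j^{2/5}$. Now (4.5) gives

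$$G(\xi,\xi')\ge D(\xi)+c\beta_j^{2/5}/\xi' .$$

For both orders this is at least $t^{-1.04}$.

Next, let $t'$ belong to a later epoch. Then no mode is active at both moments. A mode $i$ active at $t$ can share its block only with a mode $i'\ge i+200$ active at $t'$. If there is no such pair of modes, the two inner products below vanish. Otherwise, $|\langle\bar g(t'),P(t)\rangle|\le C\omega_{i'}/\omega_i$, which is small, and

$$|\langle\bar g(t),\bar x(t')\rangle|\le C\omega_i\beta_{i'}\overset{(4.2)}{\le}CT_i^{-1.025},\qquad D(t)\overset{(4.4)}{\ge}c\,T_{i+1}^{-1.0125}\ge c\,T_i^{-1.018}.$$

Together with Item 1, this gives $G(t',t)\ge c/t$ and $G(t,t')\ge\frac12D(t)$. So the pair is far, and Item 2 is proved.

*Step 5: absence of the limit.* Denote $m=1/\bar u$, $m_*=1/u_*$ and $\Psi(m)=\frac53m^{-3}-m$. The function $\Psi$ is decreasing and strictly convex, and $\Psi(m_*)=h_*$. We have

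$$\frac d{dt}\langle\bar u\dot P,P\rangle=\bar u^3-\bar u^{-1}-\langle\bar g,P\rangle=\Psi(m)-H .$$

Since $P/t\to0$ and $H\to h_*$, the average of $\Psi(m)-\Psi(m_*)$ over $[0,t]$ tends to zero. Therefore

$$|\Psi'(m_*)|\,(b(t)-m_*)=\frac1t\int_0^t\big[\Psi(m)-\Psi(m_*)-\Psi'(m_*)(m-m_*)\big]d\xi+o(1).\tag{4.7}$$

On $[6T_{j-1},3T_j]$ we have $\varepsilon=0$, so there $m\to m_*$ uniformly as $j\to\infty$. Hence $b(3T_j)\to m_*$.

On $[4T_j,5T_j]$ we have $\varepsilon=\varepsilon_0$. For large $j$, this implies $|m-m_*|\ge c$ whenever $|\cos\chi_j|\ge\frac12$. This happens on a fixed fraction of the interval, because $c\omega_j\le\dot\chi_j\le C\omega_j$ and $\omega_jT_j\to\infty$. The integrand in (4.7) is nonnegative everywhere, so $\liminf_jb(5T_j)>m_*$. □

It remains to start this motion from rest. Let $E=\mathbb R\times F$. Define $\varphi$ by $\varphi(0)=0$ and

$$\frac{d\varphi}{d\xi}=\tfrac25\ \text{ on }[0,1],\qquad \frac{d\varphi}{d\xi}=\tfrac2{15}(4-\xi)\ \text{ on }[1,4],\qquad \varphi=1\ \text{ on }[4,\infty).$$

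Put $p(t)=\psi(t/\tau)P(t)$. For $t>0$, let $\hat u$ be the positive root of $\hat u^4=\varphi(t/\tau)^2+\hat u^2\|\dot p\|^2$. Define

$$s(t)=\big(\varphi(t/\tau),\ \hat u\,\dot p\big),\qquad g=-\dot s,\qquad v=\frac s{\|s\|^{1/2}},\qquad x(t)=\frac1t\int_0^tv\,d\xi .\tag{4.8}$$

Then $\|s\|=\hat u^2$, $v=(\varphi/\hat u,\dot p)$, and $t\dot x=v-x$. The curve $g$ is Lipschitz continuous, and its first coordinate is nondecreasing. On $[0,\tau]$ we have $g=(-\frac2{5\tau},0)$. For $t\ge4\tau$ we have $g=(0,\bar g)$ and $v=(1/\bar u,\dot P)$.

**Lemma 5** *For a sufficiently small absolute constant $\delta$, the curves (4.8) have the following properties.*

1. *$\|v\|\le C$, $\|g\|\le Ct^{-0.97}$ and $\|\dot g\|\le Ct^{-1.94}$. For $t\ge4\tau$ we have $c\le t\,\ell(t,x(t))\le C$.*
2. *Every pair $\tau\le t<t'$ is near or far.*
3. *The curve $x(t)$ has no limit.*

**Proof:**
In the proof of Item 2, the constants $c$ and those in $O(\cdot)$ do not depend on $\delta$.

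On $[0,4\tau]$ we have $P(t)=\omega_0^{-1}\rho\,q(\omega_0\theta't)$ with constant $\rho$ and $\theta'$. By (3.5), $\rho\theta'\le\delta$ and $\frac12\le\omega_0\theta'\tau\le4$. So on this interval the derivatives of $P$ and $p$ of order $m=0,\dots,3$ are $O(\delta\tau^{1-m})$. Consequently, on $(\tau,4\tau)$,

$$\text{both }\ \dot g\ \text{ and }\ \dot g-(0,\dot{\bar g})\ \text{ have the form }\ \tfrac2{15\tau^2}\,e,\quad e=(1,O(\delta)).\tag{4.9}$$

Items 1 and 3 now follow from Lemma 4, since the first coordinate of $x(t)$ is $b(t)+o(1)$.

By (3.5) and (4.3), $v(t)=(\sqrt{\varphi(t/\tau)},0)+O(\delta)$ for all $t$. The average of $\sqrt\varphi$ over $[0,\xi]$ is increasing in $\xi$. For $\xi\in[1,8]$ it is smaller than $\sqrt{\varphi(\xi)}$ by a positive constant. Hence, for small $\delta$, every vector $e$ from (4.9) satisfies

$$\begin{array}{ll}\langle e,\xi\dot x(\xi)\rangle\ge c,&\quad\tau\le\xi\le8\tau,\\[3pt]
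\langle e,x(\xi')-x(\xi)\rangle\ge c\min\{1,(\xi'-\xi)/\tau\},&\quad\tau\le\xi\le4\tau,\ \ \xi'\ge\xi .\end{array}\tag{4.10}$$

Consider three cases.

(a) Let $t\ge2\tau$. Then the $F$-component of $x$ is $\bar x$ on $[t,t']$, and $g-(0,\bar g)$ vanishes after $4\tau$. By (4.9) and (4.10), this difference adds nonnegative terms to both gaps (4.1). So a far pair of Lemma 4 remains far. A pair satisfying (4.6) has $t'\le2t$. It remains near by the first inequality in (4.10) and the triangle inequality.

(b) Let $t<2\tau$ and $t'\le4\tau$. Then the pair is near by (4.9) and (4.10).

(c) Let $t<2\tau$ and $t'>4\tau$. In each of the two gaps, the integral over $[t,4\tau]$ contributes at least $c/\tau$. The rest of $G(t,t')$ is $G(4\tau,t')$, which is nonnegative by (a). The rest of $G(t',t)$ is

$$\big\langle\bar g(4\tau)-\bar g(t'),\,p(t)/t\big\rangle-D(4\tau)+D(t').$$

Here $\|\bar g\|\le17\omega_0\le34\delta/\tau$ and $p(t)/t=O(\delta)$. By (4.4), $D>0$ and $\tau D(4\tau)\to0$ as $T_0\to\infty$. So for small $\delta$ both gaps are at least $c/\tau$, and the pair is far. □

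## 5 Divergence of the accelerated method

Now we can prove the main result.

**Theorem 1** *Let $n\ge3201$, let $x_0$ be an interior point of $Q$, and let $L,M,\gamma$ be arbitrary positive numbers. Then there is a convex function $f$ on $E$, with $L$-Lipschitz Hessian and with a minimizer in $Q$, for which the sequence $\{x_k\}$ generated by (1.1) is bounded and does not converge. Moreover,*

$$0<\liminf_{k\to\infty}k^3(f(x_k)-f^*)\le\limsup_{k\to\infty}k^3(f(x_k)-f^*)<\infty .\tag{5.1}$$

**Proof:**
We may assume that $n=3201$ and $x_0=0$. Dividing $f,L,M,\gamma$ by $\gamma$, we may assume that $\gamma=1$.

It is enough to give an example for $Q=E$ in which $x_k,y_k,v_k$ are bounded. Indeed, the change $f\mapsto\mu^3f(\cdot/\mu)$ preserves $L$ and multiplies all these points by $\mu$. For small $\mu$ the constraints are never active.

*Step 1: the discrete trajectory.* Take the curves (4.8), and put

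$$s_k=s(S_k),\qquad v_k=v(S_k),\qquad g_k=\frac1{\lambda_k}\int_{S_{k-1}}^{S_k}g\,d\xi ,$$

with $s_0=v_0=0$. Then $s_k=s_{k-1}-\lambda_kg_k$, and $v_k$ satisfies Step 4 of (1.1). Starting from $x_0=0$, define

$$y_k=\frac{S_kx_k+\lambda_{k+1}v_k}{S_{k+1}},\qquad x_{k+1}=y_k-\sqrt{\tfrac2M}\,\frac{g_{k+1}}{\|g_{k+1}\|^{1/2}},\tag{5.2}$$

where $0/0=0$. The first formula is Step 1 of (1.1). The second is the step $T_M$ for an affine function with gradient $g_{k+1}$.

By Lemma 5, $\|g\|\le CS_k^{-0.97}$ on $[S_{k-1},S_k]$. The map $s\mapsto s/\|s\|^{1/2}$ is Hölder continuous with exponent $\frac12$, and $\lambda_k$ is of the order $S_k^{2/3}$. Therefore, for $\xi\in[S_{k-1},S_k]$,

$$\|v(\xi)-v_{k-1}\|+\frac{S_k}{\lambda_k}\|x_k-y_{k-1}\|\ \le\ CS_k^{1/3-0.485}\ \le\ CS_k^{-0.15}.$$

Summing in (5.2), we get $S_k\|x_k-x(S_k)\|\le C\sum_{i\le k}\lambda_iS_i^{-0.15}\le CS_k^{0.85}$. Since $\|\dot x\|\le C/t$, for $k\ge k_0$ we obtain

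$$\|x_k-x(\xi)\|\le CS_k^{-0.15},\qquad \xi\in[S_{k-2},S_{k+1}],\tag{5.3}$$

$$x_{k+1}-x_k=\tfrac3{k+3}\big[S_k\dot x(S_k)+O(S_k^{-0.15})\big].\tag{5.4}$$

In particular, $x_k,y_k,v_k$ are bounded, and $\{x_k\}$ does not converge.

*Step 2: the affine functions.* Let $\phi_l$ be the piecewise linear function which equals 1 at $S_l$ and 0 at all other nodes $S_i$. Integration by parts gives

$$g_{l+1}-g_l=\int\phi_l(\xi)\,\dot g(\xi)\,d\xi .\tag{5.5}$$

Define

$$\ell_k(y)=-\sum_{l\ge k}\Big\langle g_{l+1}-g_l,\ y-\frac{x_l+x_{l+1}}2\Big\rangle .$$

The series converges absolutely, $\ell_k$ has gradient $g_k$, and $\ell_k\to0$ uniformly on bounded sets.

The sum $\sum_{l\ge k}\phi_l$ equals 1 on $[S_k,\infty)$ and 0 on $[0,S_{k-1}]$. Hence, by (5.3) and (5.5), for $k\ge k_0$, $t\in[S_{k-1},S_k]$ and $\|y\|\le C$,

$$|\ell_k(y)-\ell(t,y)|\ \le\ C\int_{S_{k-1}}^\infty\xi^{-1.94-0.15}d\xi+C\lambda_kS_k^{-1.94}\ \le\ CS_k^{-1.09}.\tag{5.6}$$

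*Step 3: verification of (2.1).* Let $k_0\le i<k$. Put $t=\max\{S_{i-1},\tau\}$ and $t'=S_k$. Note that

$$\max\{\|g_i\|,\|g_k\|\}^{2/5}\le Ct^{-0.388}.\tag{5.7}$$

Assume that the pair $t<t'$ is far. By (5.3) and (5.6), the numbers $\ell_k(x_k)-\ell_i(x_k)$ and $\ell_i(x_i)-\ell_k(x_i)$ differ from $G(t,t')$ and $G(t',t)$ by $O(t^{-1.09})$. So both are at least $\frac12t^{-1.04}$. The right-hand side of (2.1) is only $O(t^{-1.358})$.

Assume that the pair is near. Recall that $\dot g=0$ before $\tau$. By (5.4) and (5.5), for $i\le l,m<k$ we have

$$\langle g_{l+1}-g_l,x_{m+1}-x_m\rangle\ \ge\ \tfrac3{m+3}\big(t^{-0.03}-Ct^{-0.15}\big)\int\phi_l\|\dot g\|\,d\xi\ \ge\ t^{-0.37}\|g_{l+1}-g_l\| .$$

Therefore

$$\ell_k(x_k)-\ell_i(x_k)=\sum_{l=i}^{k-1}\Big\langle g_{l+1}-g_l,\ x_k-\frac{x_l+x_{l+1}}2\Big\rangle\ \ge\ \tfrac12t^{-0.37}\|g_k-g_i\| .$$

The same bound holds for $\ell_i(x_i)-\ell_k(x_i)$. In view of (5.7), this proves (2.1) for all $i,k\ge k_0$.

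For $k\le k_0$ we have $\ell_k=\ell_{k_0}$, and the points $x_k$ lie on the first coordinate axis. By (5.2), the coordinate of $x_k$, $k\ge1$, is

$$\frac1{S_k}\sum_{l=1}^k\lambda_l\|v_{l-1}\|+\frac{k+3}4\sqrt{\tfrac2M\|g_1\|},$$

which increases with $k$. Each function $\ell_{k_0}-\ell_i$ is nonincreasing along this axis, since the first coordinate of $g$ is nondecreasing. Hence (2.1) for $k<k_0$ follows from (2.1) for $k=k_0$.

*Step 4: the function.* Apply Lemma 1 with $\Gamma=C\tau^{-0.97}$. For large $\tau$ the Hessian of $f$ is $L$-Lipschitz. If $g_k\ne0$, then

$$\|y_{k-1}-x_k\|=\sqrt{2\|g_k\|/M}<\|g_k\|^{2/5}.$$

So $f=\ell_k$ in a neighborhood of both $y_{k-1}$ and $x_k$. This gives $T_M(y_{k-1})=x_k$ and $\nabla f(x_k)=g_k$. If $g_k=0$, the same is true because $y_{k-1}=x_k$ minimizes $f$. Thus (5.2) is exactly the trajectory of the method (1.1).

Since $g_k\to0$, every limit point of $\{x_k\}$ is a minimizer, and $f^*=\lim_k\ell_k(x_k)=0$. Finally,

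$$f(x_k)=\ell(S_k,x(S_k))+O(S_k^{-1.09}),$$

so (5.1) follows from Item 1 of Lemma 5. □

## 6 A convergent method for constrained minimization

Return to an arbitrary closed convex set $Q$ and a convex function $f$ with $L$-Lipschitz Hessian on $Q$. Assume that $f$ has a minimizer $x^*$ in $Q$. Following the first-order idea of [3, 6], we increase the weight of $v_k$. Denote

$$V(z,v)=\gamma\,[d(z)-d(v)-\langle\nabla d(v),z-v\rangle].$$

$$\boxed{\begin{array}{l}
\text{Choose } \alpha>3 \text{ and } \gamma>3\alpha^2L.\ \text{Set } v_0=x_0.\ \text{For } k\ge0 \text{ iterate:}\\[2pt]
1.\ \ y_k=\frac k{k+\alpha}x_k+\frac\alpha{k+\alpha}v_k.\\[2pt]
2.\ \ x_{k+1}=T_{5L}(y_k).\\[2pt]
3.\ \ v_{k+1}=\arg\min\limits_{v\in Q}\{\lambda_{k+1}\langle\nabla f(x_{k+1}),v\rangle+V(v,v_k)\}.
\end{array}}\tag{6.1}$$

The auxiliary problem in Step 3 has the same form as the one in (1.1). For $Q=E$, this step coincides with Steps 3 and 4 of (1.1).

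We use three inequalities from [11], where they are numbered (2.1), (2.7) and (3.8). Denote

$$W_\beta(y,s)=\max_{z\in Q}\big\{\langle s,z-y\rangle-\tfrac\beta3\|z-y\|^3\big\}.$$

For $x,y,z,v\in Q$, $a\in(0,1]$, $\beta,\lambda>0$ and $T=T_{5L}(y)$, we have

$$V(z,v)\ge\tfrac\gamma6\|z-v\|^3,\qquad W_\beta(v,as)\le W_{\beta/a^3}(x+a(v-x),s),\tag{6.2}$$

$$W_\beta(y,-\lambda\nabla f(T))\le\lambda\langle\nabla f(T),y-T\rangle-2L\lambda\Big(1-\sqrt{3L\lambda/\beta}\Big)\|T-y\|^3 .\tag{6.3}$$

**Theorem 2** *The sequences $\{x_k\}$ and $\{v_k\}$ generated by (6.1) converge to the same minimizer of $f$ on $Q$. Moreover, $f(x_k)-f^*=o(k^{-3})$, and*

$$f(x_k)-f^*\le\frac{2\alpha\gamma\,\|x_0-x^*\|^3}{3k(k+1)(k+\alpha-1)},\qquad k\ge1.\tag{6.4}$$

**Proof:**
Assume that $f^*=0$. Denote

$$a_k=\frac\alpha{k+\alpha},\qquad B_k=\frac{k+\alpha-1}\alpha\,\lambda_k,\qquad r_k=\|x_{k+1}-y_k\|,\qquad \mu=2L\Big(1-\sqrt{3\alpha^2L/\gamma}\Big)>0 .$$

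Then

$$a_kB_{k+1}=\lambda_{k+1},\qquad B_{k+1}-\lambda_{k+1}=B_k-\tfrac{\alpha-3}\alpha\lambda_k,\qquad 2a_k^3B_{k+1}\le\alpha^2 .$$

Write $g=\nabla f(x_{k+1})$. For any $z\in Q$, the optimality condition of Step 3 gives

$$\begin{aligned}
V(z,v_{k+1})-V(z,v_k)\ &\le\ \lambda_{k+1}\langle g,z-v_{k+1}\rangle-V(v_{k+1},v_k)\\
&\overset{(6.2)}{\le}\ \lambda_{k+1}\langle g,z-v_k\rangle+W_{\gamma/(2a_k^3)}(y_k,-B_{k+1}g)\\
&\overset{(6.3)}{\le}\ \lambda_{k+1}\langle g,z-v_k\rangle+B_{k+1}\langle g,y_k-x_{k+1}\rangle-\mu B_{k+1}r_k^3\\
&=\ \lambda_{k+1}\langle g,z-x_{k+1}\rangle+(B_{k+1}-\lambda_{k+1})\langle g,x_k-x_{k+1}\rangle-\mu B_{k+1}r_k^3 .
\end{aligned}$$

Put $\mathcal E_k(z)=B_kf(x_k)+V(z,v_k)$. By convexity of $f$, we obtain

$$\mathcal E_{k+1}(z)\le\mathcal E_k(z)+\lambda_{k+1}f(z)-\tfrac{\alpha-3}\alpha\lambda_kf(x_k)-\mu B_{k+1}r_k^3 .\tag{6.5}$$

Take $z=x^*$. We get (6.4), the boundedness of $\{v_k\}$, and the convergence of the series $\sum\lambda_kf(x_k)$ and $\sum B_{k+1}r_k^3$. Since $r_k\le B_{k+1}r_k^3+B_{k+1}^{-1/2}$, the series $\sum r_k$ converges too. Then $\{x_k\}$ is bounded, because $\|x_{k+1}\|\le\max\{\|x_k\|,\|v_k\|\}+r_k$.

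The function $V(\cdot,v_k)$ is convex, vanishes at $v_k$, and is Lipschitz continuous on bounded sets uniformly in $k$. Therefore

$$V(x_{k+1},v_k)\le(1-a_k)V(x_k,v_k)+Cr_k .$$

Now take $z=x_{k+1}$ in (6.5), and note that $a_kB_k\le\lambda_k$. For $e_k=\mathcal E_k(x_k)$ this gives

$$e_{k+1}\le(1-a_k)e_k+\lambda_kf(x_k)+\lambda_{k+1}f(x_{k+1})+Cr_k .$$

The last three terms are summable, and $\sum a_k=\infty$. Hence $e_k\to0$. This means that $f(x_k)=o(k^{-3})$ and $x_k-v_k\to0$.

Finally, let $z$ be a limit point of $\{x_k\}$. It is a minimizer, so $\mathcal E_k(z)$ is nonincreasing by (6.5). Along the corresponding subsequence it tends to zero. Thus $V(z,v_k)\to0$, and both sequences converge to $z$. □

## 7 Discussion

For $Q=E$, Theorems 1 and 2 concern the same method, with $\alpha=3$ and $\alpha>3$ respectively. At $\alpha=3$, both the convergence of iterates and the rate $o(\frac1{k^3})$ fail, and no choice of $M$ and $\gamma$ repairs them. This distinguishes (1.1) from the fast gradient method, whose iterates converge at the critical damping as well.

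In our example the Hessian vanishes at every test point, so the Newton model is exact along every step. The drift of the iterates comes only from the nonlinear relation between $s_k$ and $v_k$. By (4.7), their position on the solution set records the variance of $1/\|v_k-x_0\|$ over the recent iterations.

We did not try to optimize the dimension, and we do not know the smallest one in which Theorem 1 holds. Our function is not analytic, so the question also remains open for polynomial objectives. Finally, with constraints, Theorem 2 updates $v_k$ by a Bregman step. We do not know whether $\alpha>3$ is sufficient if Steps 3 and 4 of (1.1) are kept instead.
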